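# Continuously varying relaxation exponents in the exclusive queueing process

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the exclusive queueing process (EQP), customers approach the server according to the totally asymmetric exclusion process. An exact time-dependent solution is known for deterministic hopping. We consider stochastic hopping with continuous-time, parallel and backward-sequential update, in an explicit part of the maximal-current-convergent phase that borders the whole straight part of the critical line. We prove that there the initially empty queue relaxes as $t^{-\nu+o(1)}e^{-gt}$, with $\nu=1+\pi/\phi$ for an explicit angle $\phi$. The exponent varies continuously with the arrival parameter and diverges at the critical line. For rational parameters in this region, $\nu$ is transcendental and the probability of the empty state is not D-finite in time. For the discrete-time updates, this last statement allows finitely many exceptional arrival probabilities for each hopping probability.

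## 1 Introduction

The M/M/1 queue with arrival rate $\alpha$ and service rate $\beta>\alpha$ can be solved at all times. Started empty, it approaches its stationary state as $t^{-3/2}e^{-(\sqrt\beta-\sqrt\alpha)^2t}$ [1]. The exponent $3/2$ does not depend on the parameters. It is the first-return exponent of a one-dimensional random walk.

The exclusive queueing process (EQP) [2, 3] gives the queue a spatial structure. The sites $1,2,\dots$ are counted from the server, and each holds at most one customer. Let $N$ be the number of customers and $L$ the position of the last one, with $L=0$ in the empty state $\emptyset$. New customers are placed on site $L+1$ with rate or probability $\alpha$. Customers hop to an empty site in front of them with rate or probability $p$, and leave from site 1 with rate or probability $\beta$.

Matrix product stationary states are known for continuous time and for the parallel update [2, 4]. Arita and Schadschneider divided the convergent and divergent phases into subphases [5, 6], and their simulations showed nonuniversal growth on the critical line [6, 7]. For the parallel update with $p=1$ they found the exact dynamical state, whose generating functions in time are algebraic [8]. They expected its matrix product form to extend to $p<1$, but later reported that no such solution had been obtained [7].

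Here we show that stochastic hopping changes the time dependence qualitatively. In a subphase of the convergent phase, the exponent $3/2$ is replaced by an exponent that varies continuously between 4 and $\infty$. This happens even for the two updates whose stationary states are exactly known. For typical rational parameters in the subphase it rules out an algebraic solution like that of [8], and indeed any D-finite one.

The physical picture is that a long busy period is caused by a jam inside the queue. If service is fast enough, the front of the jam wanders freely, but it has to avoid both the server and the end of the queue. This is a survival problem for a planar random walk in a wedge.

To make the picture rigorous, we write the EQP as last passage percolation with an absorbing barrier. A change of measure then turns the dominant path into the interface of a shock. Several earlier ideas enter.

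- The change of measure is a pathwise form of the generating function identity of Rains and of Emrah, Janjigian and Seppäläinen [9]. It rests on the Burke property and on the duality between geodesics and competition interfaces in [10].
- The position of a shock is governed by the initial data [11] and can be studied through two competing passage times [12].
- Brownian behavior of last passage models under upper-tail conditioning, without a barrier or a server, was obtained in [13, 14].
- For walks in the quarter plane, Bostan, Raschel and Salvy [15] deduced non-D-finiteness from the cone exponents of [16].

Section 2 defines the updates and states the results. Sections 3 and 4 give the path representation and the change of measure. Sections 5 and 6 prove matching upper and lower bounds. Section 7 treats D-finiteness, and Section 8 concludes.

## 2 Update rules and results

### 2.1 Update rules

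We use the three updates of [6]. In *continuous time*, $\alpha,\beta,p>0$ are rates. In the *parallel* update, all moves of a time step are decided from the old configuration. In the *backward* update, the arrival is carried out first, then the service, and then the hops, beginning next to the server. In both discrete cases we assume $0<\alpha,\beta,p<1$.

Put $\beta_c=p/2$ in continuous time and $\beta_c=1-\sqrt{1-p}$ in discrete time. Put $\alpha_c=p/4$, $\beta_c/2$ and $\beta_c^2/p$ for the continuous, parallel and backward case, respectively. The maximal-current-convergent (MC-C) phase is the region $\alpha<\alpha_c$, $\beta>\beta_c$. Its edge $\alpha=\alpha_c$ is the straight part of the critical line.

### 2.2 A subphase of the convergent phase

For $0<x<\beta_c$ define $y\in(\beta_c,p)$ by
$$x+y=p\quad\text{(continuous time)},\qquad (1-x)(1-y)=1-p\quad\text{(discrete time)}.\tag{1}$$
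The following table fixes $x$ in terms of $\alpha$, and defines a number $\lambda$ and an acute angle $\phi$.

| update | equation for $x$ | $\lambda$ | $\cos^2\phi$ |
|---|---|---|---|
| continuous | $\alpha=\dfrac{x^3}{py}$ | $\dfrac{xy}{p}$ | $\dfrac{(x+y)^2}{4y^2}$ |
| parallel | $\dfrac{\alpha}{1-\alpha}=\dfrac{x^3}{py}\Big(\dfrac{1-y}{1-x}\Big)^2$ | $\dfrac{xy}{x+y}$ | $\dfrac{(x+y)^2}{4y^2}$ |
| backward | $\dfrac{\alpha}{1-\alpha}=\dfrac{x^3}{y(p-xy)}\,\dfrac{1-y}{1-x}$ | $\dfrac{xy}{p}$ | $\dfrac{(x+y)^2}{4y(y-xy+x^2)}$ |

As $x$ increases, $y$ decreases and $xy$ increases. Hence $x\mapsto\alpha$ is an increasing bijection from $(0,\beta_c)$ to $(0,\alpha_c)$. Finally put
$$g=\frac{(y-x)^2}{y}\quad\text{(continuous time)},\qquad e^{-g}=\frac{(1-y)(1-\alpha)}{(1-x)(1-\lambda)}\quad\text{(discrete time)}.$$

Let $P_t$ be the law at time $t$ of the EQP started from $\emptyset$. Let $\tau$ be the *busy period*, the time from an arrival to the empty system until the system is next empty.

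**Theorem 1.** *Take any of the three updates, and fix $0<\alpha<\alpha_c$ and $\beta>y$. Then $g>0$, the EQP has a unique stationary state $P_{\rm st}$, and each of*
$$P_t(\emptyset)-P_{\rm st}(\emptyset),\quad \|P_t-P_{\rm st}\|_{\rm TV},\quad \langle L\rangle_{\rm st}-\langle L_t\rangle,\quad \langle N\rangle_{\rm st}-\langle N_t\rangle,\quad P(\tau>t)$$
*equals*
$$t^{-\nu+o(1)}e^{-gt}\quad(t\to\infty),\qquad \nu=1+\frac{\pi}{\phi}.$$

The condition $\beta>y$ holds for all $\alpha<\alpha_c$ when $\beta\ge p$. For any $\beta>\beta_c$ it holds when $\alpha$ is close to $\alpha_c$. The exponent does not depend on $\beta$. It tends to 4 as $\alpha\to0$ and to $\infty$ as $\alpha\to\alpha_c$.

A function is *D-finite* if it satisfies a nonzero linear differential equation with polynomial coefficients. A sequence is called D-finite if its generating function is. All algebraic functions are D-finite.

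**Theorem 2.** *Let $\alpha,\beta,p$ be rational and satisfy the hypotheses of Theorem 1. In continuous time, $\nu$ is transcendental and $P_t(\emptyset)$ is not D-finite. For the parallel and backward updates the same is true, except possibly for finitely many $\alpha$ for each $p$.*

For example, $x=1/3$ and $y=2/3$ correspond to $(\alpha,p)=(1/18,1)$ in continuous time and to $(\alpha,p)=(1/57,7/9)$ for the parallel update. In both cases, for $\beta>2/3$, we get $\nu=1+\pi/\arccos(3/4)=5.3468\ldots$

Below we write $q=\pi/\phi$. Positive constants $c,C$ may change from line to line.

## 3 Path representation

Let $\mathcal W(z)$ be the exponential law of rate $z$ in continuous time, and the geometric law on $\{0,1,\dots\}$ with success probability $z$ in discrete time. Its mean and variance are $\mu_z$ and $\sigma_z^2$. Put $(\epsilon_1,\epsilon_2)=(0,0)$, $(1,1)$ and $(0,1)$ in the continuous, parallel and backward case.

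Customer $n$ arrives at time $a_n$. The *gaps* $a_{n+1}-a_n$ are i.i.d. On $\mathbb H=\{(n,j)\in\mathbb Z^2:j\le n\}$ take independent weights $w(n,j)$, with law $\mathcal W(\beta)$ on the diagonal and $\mathcal W(p)$ elsewhere. We call $n$ the row and $j$ the column.

Let $T(n,j)$ be the time at which customer $n$ leaves site $n-j+1$, or $-\infty$ if it never visits that site. For $j<n$, it visits the site exactly when $T(n-1,j)\ge a_n$. It can leave once it has reached the site and its predecessor has left the next one. Thus the EQP is realized by
$$T(n,j)=w(n,j)+\max\{T'(n-1,j)+\epsilon_1,\;T(n,j-1)+\epsilon_2\}.\tag{2}$$
Here $T'(n-1,j)$ equals $T(n-1,j)$ if this is at least $a_n$, and equals $-\infty$ otherwise. We also set $T'(n-1,n)=a_n$.

A *path* $\Gamma$ takes steps $e_1=(1,0)$ and $e_2=(0,1)$, and $w(\Gamma)$ is the sum of the weights of its vertices. A *geodesic* is a path of maximal weight between its ends.

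Suppose that $\Gamma$ starts at $(n,j_0)$ and runs through $k$ rows. Let $j_l$ be its last column in its $l$th row, and let $w_l$ be its weight in its first $l$ rows. Its *trajectory* is given by $X_0=0$ and
$$X_l=(d_l,\;s_l,\;a_{n+l}-a_n),\qquad 1\le l\le k,$$
where
$$d_l=l-(j_l-j_0),\qquad s_l=w_l+\epsilon_1l+\epsilon_2(j_l-j_0)-(a_{n+l}-a_n).$$
The *reversed trajectory* is $(X_k-X_{k-l})_{l\le k}$. It is the trajectory of the path rotated by $180^\circ$, with the gaps in reverse order.

A path in $\mathbb H$ that starts on the diagonal is *admissible* if $s_l\ge0$ for $l<k$. Its *value* is $s_k+a_{n+k}$. By induction in (2), $T(v)$ is the largest value of an admissible path ending at $v$.

The paths from a single vertex $(n,n)$ describe the busy period that customer $n$ would start in an empty system. Indeed, as long as $T(n'-1,n'-1)\ge a_{n'}$, the term $a_{n'}$ in (2) is dominated. When this first fails, no admissible path enters row $n'$. In particular, for $a_0=0$, $\tau$ is the largest value of an admissible path from the origin. We write $L^\circ_s$ for the length at time $s$ in this busy period, with $L^\circ_s=0$ for $s\ge\tau$.

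**Lemma 1.** *If $E\tau<\infty$, there is a unique stationary state, and each of the first four quantities in Theorem 1 lies between*
$$cP(\tau>t)\qquad\text{and}\qquad\alpha\int_t^\infty EL^\circ_s\,ds.$$
*In discrete time the integral is a sum over $s\ge t$.*

*Proof.* Following Loynes [17], let the arrivals extend to $-\infty$, and observe at time 0 the queue started empty at time $-t$. The position of a customer is the maximum of its positions in the busy periods started by the arrivals in $(-t,0]$.

Since $E\tau<\infty$, almost surely only finitely many of the busy periods started in the past last beyond time 0. So the configuration is eventually constant as $t\to\infty$. Its limit law is stationary, and it is the only stationary law because $\emptyset$ can be reached from every state.

In this coupling $L$ and $N$ increase with $t$. Their differences from their limits, and the indicator that the configuration differs from its limit, are bounded by the total length at time 0 of the busy periods started up to time $-t$. Taking expectations gives the upper bound.

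By the same monotonicity, all four quantities are at least $P_t(\emptyset)-P_{\rm st}(\emptyset)$. This equals $\alpha\int_t^\infty f(s)\,ds$, where $f(s)$ is the probability that the busy period started at $a_0=0$ is in progress at time $s$, while no later one is.

Condition on $w(0,0)\ge1$, and let $\tau'$ be the busy period computed with $w(0,0)-1$. Then $\tau'$ has the original law of $\tau$, and $\tau\ge\tau'+1$. If $s-1<\tau'\le s$ and nobody arrives in $(\tau',s]$, no later busy period is in progress at time $s$. Hence $f(s)\ge cP(s-1<\tau\le s)$, and we integrate. ∎

Theorem 1 therefore follows from $g>0$ and the two bounds
$$EL^\circ_t\le t^{-1-q+o(1)}e^{-gt},\qquad P(\tau>t)\ge t^{-1-q-o(1)}e^{-gt}.\tag{3}$$

## 4 Change of measure

### 4.1 Arrivals

In continuous time put $\theta=y-x$ and $\psi=\lambda-\alpha$. In discrete time put $e^\theta=\frac{1-x}{1-y}$ and $e^\psi=\frac{1-\alpha}{1-\lambda}$. Let
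$$m=y/x,\qquad M=m^2e^{\theta(\epsilon_1+\epsilon_2)}>1.$$
The density of $\mathcal W(x)$ with respect to $\mathcal W(y)$ is $m^{-1}e^{\theta w}$. The definitions in Section 2.2 give $\lambda=M\alpha$ in continuous time and $\frac{\lambda}{1-\lambda}=M\frac{\alpha}{1-\alpha}$ in discrete time. They also give
$$\psi>0,\qquad g=\theta-\psi,\qquad 1/\lambda=\mu_x+\mu_y+\epsilon_1+\epsilon_2.\tag{4}$$

Let $\tilde P$ be the measure with arrival parameter $\lambda$ in place of $\alpha$. On the first $k$ gaps, for any path $\Gamma$ through rows $0,\dots,k-1$,
$$\frac{dP}{d\tilde P}=M^{-k}e^{\psi a_k}=\omega(\Gamma)\,e^{-H(X_k)},\tag{5}$$
where
$$\omega(\Gamma)=\prod_{v\in\Gamma}m^{-1}e^{\theta w(v)},\qquad H(d,s,a)=(\log m+\theta\epsilon_2)\,d+\theta s+ga.$$

Jensen's inequality gives $\psi/\lambda\le\log M$. Also, $\log m$ is the integral of the mean along the exponential tilt from $\mathcal W(y)$ to $\mathcal W(x)$. This mean is strictly convex in the tilt, so $2\log m<\theta(\mu_x+\mu_y)$. Therefore $\log M<\theta/\lambda$, and $g>0$.

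From now on $t$ is large, $h=\log^2t$, and paths lie in a box of side $Ct$ unless stated otherwise. *Negligible* means $O(t^{-K})$ for every $K$. We write $f\lesssim f'$ for $f\le t^{o(1)}f'$ up to a negligible term, uniformly in the other variables. We put $\bar X_l=X_l-(0,0,l/\lambda)$.

### 4.2 Weights

Define an auxiliary measure $Q$ as follows. The arrivals have parameter $\lambda$. Independently of them, the quadrant $\mathbb Z_{\ge0}^2$ carries independent auxiliary weights: 0 at the origin, $\mathcal W(x)$ on both axes, and $\mathcal W(p)$ elsewhere.

Let $B(v)$ be the maximal auxiliary weight of a path from 0 to $v$. Let $B^i(v)$ be the maximum over paths with first step $e_i$, and put $\Delta=B^1-B^2$. Under $Q$ we *define*
$$w(v)=\min\{B(v+e_1),B(v+e_2)\}-B(v).$$

We use the Burke property [10, Lemma 4.2]. Suppose that the law on one axis is changed to $\mathcal W(y)$. Then the increments of $B$ along a down-right path, and the $w(v)$ strictly inside that path, are independent. Each increment has the law of the axis parallel to it, and each $w(v)$ has law $\mathcal W(p)$. The proof in [10] applies also to geometric weights. Its local map $(I,J,w)\mapsto(w+(I-J)^+,\,w+(J-I)^+,\,I\wedge J)$ is an involution that preserves $I+w$ and $J+w$, so by (1) it preserves the product law.

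**Lemma 2.** *Let $V=(k,j)$ with $k,j\ge1$. Then $m^{k+j}e^{-\theta B(V)}Q$ is a probability measure. Under it, the $w(v)$ in $[0,k-1]\times[0,j-1]$ are i.i.d. $\mathcal W(p)$. They are independent of $B(V)-B(V-e_2)$, which has law $\mathcal W(y)$.*

*Proof.* The factor $m^ke^{-\theta B(k,0)}$ changes the law on the first axis to $\mathcal W(y)$, so the Burke property applies. The remaining factor changes the $j$ increments along row $k$ from $\mathcal W(x)$ to $\mathcal W(y)$. ∎

### 4.3 Nearly optimal paths

For arbitrary auxiliary weights, $\Delta$ is nondecreasing in direction $e_1$ and nonincreasing in direction $e_2$. This follows by induction: $\Delta$ is $+\infty$ on the first axis and $-\infty$ on the second, and $\Delta(v)$ lies between $\Delta(v-e_1)$ and $\Delta(v-e_2)$.

Apply this monotonicity after resampling one axis from $\mathcal W(y)$, and use the Burke property. It gives the following comparison along any fixed row:
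$$\begin{aligned}&\text{the increments of }B^1\text{ are at most i.i.d. }\mathcal W(y)\text{ variables},\\ &\text{the increments of }B^2\text{ are at least i.i.d. }\mathcal W(x)\text{ variables}.\end{aligned}\tag{6}$$

For a vertex $u$ on a path from 0, let $\delta(u)$ be $B(u)$ minus the $w$-weight of the path strictly before $u$. A step $e_i$ increases $\delta$ by $B(u+e_i)-\min_{i'}B(u+e_{i'})\ge0$. The *spine* is the path that always steps to the smaller value of $B$, with ties resolved by $e_1$. It has $\delta\equiv0$, so its initial segments are geodesics for $w$. We denote its trajectory by $X^*$.

**Lemma 3.** *Along any path from 0, $\Delta(u+e_1)\ge-\delta(u)$ and $\Delta(u+e_2)\le\delta(u)$.*

*Proof.* By symmetry it suffices to show $(B-B^1)(u+e_1)\le\delta(u)$. This holds at $u=0$. It is preserved by a step $e_1$, because of the monotonicity of $\Delta$. For a step $e_2$,
$$(B-B^1)(u+e_1+e_2)\le\max_iB(u+e_i)-B^1(u+e_1)=(B-B^1)(u+e_1)+\delta(u+e_2)-\delta(u).\quad∎$$

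Call a path from 0 to $(k-1,j)$ *good* if $w(\Gamma)\ge B(k,j)-h$. Call a vertex $v$ *central* if $\Delta(v)\ge-h$ and $\Delta(v+e_2)\le h$. Extend $\Gamma$ by a step $e_1$ and apply Lemma 3. This shows that a good path enters each of the rows $1,\dots,k$ at a central vertex. It also shows that every path from 0 to $(k-1,j)$ satisfies
$$w(\Gamma)\le\min\{B^1(k,j),\,B^2(k,j+1)\}.\tag{7}$$

Put $b=1-\sigma_y^2/\sigma_x^2\in(0,1)$, and define three independent centered walks
$$\xi_i(l)=B(\lfloor bl\rfloor e_i)-\lfloor bl\rfloor\mu_x\quad(i=1,2),\qquad \xi_3(l)=a_l-l/\lambda.$$
Let $\Lambda$ be the invertible linear map
$$\Lambda\xi=\Big(\frac{xy(\xi_2-\xi_1)}{y-x},\ \frac{y\xi_1-x\xi_2}{y-x}-\xi_3,\ \xi_3\Big).$$

**Lemma 4.** *The following hold outside an event of negligible $Q$-probability.*

*(a) For $l\ge h^C$ and $|l-j|\le l^{0.6}$,*
$$B^1(l,j)=l\mu_x+j\mu_y+\xi_1(l)+O(l^{0.4}),\qquad B^2(l,j)=l\mu_y+j\mu_x+\xi_2(l)+O(l^{0.4}),$$
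*and the maximizing paths follow their axes for at least $bl/2$ steps.*

*(b) Each row contains at most $Ch$ central vertices.*

*(c) Every good path satisfies $|\bar X_l-\Lambda\xi(l)|\le Cl^{0.4}+h^C$ for all $l$.*

*Proof.* We use the standard concentration estimate for i.i.d. $\mathcal W(p)$ weights. The passage time across an $n\times j$ rectangle with $\eta l\le n,j\le2l$ is within $l^{0.35}$ of $G(n,j)$, with probability at least $1-Ce^{-l^c}$. Here $G(n,j)=\min(n\mu_{x'}+j\mu_{y'})$, the minimum being over all positive pairs $(x',y')$ satisfying (1). See [18–20], and the appendix of [21] for the uniform statement.

(a) Decompose $B^1(l,j)$ according to the last vertex $(i,0)$ on the axis. The function $i\mu_x+G(l-i,j)$ has maximum $l\mu_x+j\mu_y$, attained at
$$i_*=l-j\sigma_y^2/\sigma_x^2=bl+O(l^{0.6}).$$
It falls off at least as fast as $c(i-i_*)^2/l$. For small $\eta$, the indices with $l-i<\eta l$ lose at least $cl$, by monotonicity of passage times and $\mu_p<\mu_y$.

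With probability at least $1-Ce^{-l^c}$, the centered axis sums change by at most $l^{0.01}\sqrt n$ over every interval of length $n$. The maximizer is then within $l^{0.68}$ of $i_*$, and (a) follows for $B^1$. The argument for $B^2$ is the same.

(b) The central vertices of a row form an interval. Apart from its first step, $\Delta$ drops by at most $2h$ along it. By (6) and $\mu_x>\mu_y$, the drop over any given $Ch$ steps exceeds $2h$, except with probability $e^{-ch}$.

(c) Let $l_0=\lceil h^C\rceil$ be as in (a). For $l\ge l_0$ we may assume $|\xi(l)|\le l^{0.55}$. By (a) and monotonicity of $\Delta$, a central vertex $(l,l-d)$ satisfies
$$(\mu_x-\mu_y)\,d=\xi_2(l)-\xi_1(l)+O(l^{0.4}).$$
A good path entering row $l$ there has $w_l=B^1(l,l-d)+O(h)$. The claim follows from (4), together with $\mu_x-\mu_y=1/x-1/y$ and $\mu_y+\epsilon_2=1/y$.

For $l<l_0$, a central vertex $(l,j)$ has $\Delta(l_0,j)\ge-h$. Thus $j\le l_0+l_0^{0.6}$, and both $X_l$ and $\xi(l)$ are $O(l_0)$. ∎

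### 4.4 The wedge

By the Komlós–Major–Tusnády coupling [22], we may replace $\Lambda\xi$ in Lemma 4(c) by a nondegenerate three-dimensional Brownian motion $Y$.

The variance per unit of $l$ is $\sigma_x^2-\sigma_y^2=p(y-x)/(xy)^2$ for $\xi_1$ and $\xi_2$. For $\xi_3$ it is $p\kappa/(xy)^2$, where $\kappa=x+y$ in the continuous and parallel cases and $\kappa=x+y-2xy$ in the backward case. Hence $Y^1$ and $Y^2$ have correlation
$$-\frac{x+y}{\sqrt{2\,[x^2+y^2+(y-x)\kappa]}}=-\cos\phi.$$
In coordinates that make $(Y^1,Y^2)$ a standard Brownian motion, the quadrant becomes a wedge of angle $\phi$. The classical wedge estimates [23] give, for $R\ge1$,
$$Q(Y^1,Y^2\ge-R\text{ on }[0,k])\le C(R^2/k)^{q/2},\tag{8}$$
and, for large $k$,
$$Q\big(Y^1,Y^2\ge-1\text{ on }[0,k],\ Y_k\in[1.2\sqrt k,1.8\sqrt k]^3\big)\ge ck^{-q/2}.\tag{9}$$
For (9), note that $Y^3$ is a linear combination of $Y^1,Y^2$ plus an independent Brownian motion. If only $Y^1$ is constrained, (8) holds with $q$ replaced by 1. All these estimates hold also for $-Y$.

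The error $Cl^{0.4}$ in Lemma 4(c) does not affect the exponents. As in [24], the function $(1+l)^{0.4}-1$ has a square-integrable derivative. By the Cameron–Martin formula and Hölder's inequality, adding a fixed multiple of it to $Y$ changes the bounds (8) and (9) only by factors $k^{o(1)}$.

## 5 The upper bound

For a family $\mathcal P$ of paths, possibly defined by conditions on their trajectories, put
$$\mathcal Z(\mathcal P)=\sum_{u,v}\tilde E\max\{\omega(\Gamma):\Gamma\in\mathcal P\text{ runs from }u\text{ to }v\},$$
with $\max\emptyset=0$. In each family below, at least one end is fixed. The letter $I$ denotes an arbitrary cube in $\mathbb R^3$ of side $O(h)$. We use two observations repeatedly.

*Cutting.* Since $\omega$ is multiplicative, we can cut paths into pieces and sum over the cut vertices. This bounds $\mathcal Z$ by a product, provided that the conditions kept on different pieces involve different weights and gaps.

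*Passing a cube to one piece.* Suppose that the unconstrained $\mathcal Z$ is at most polynomial in $t$. Then paths whose weight is more than $h$ below that of a geodesic with the same ends make a negligible contribution. For the other paths, the total increment of $X$ on each piece is determined up to $O(h)$ by the ends, weights and gaps of that piece. By conditioning on the other pieces, a condition $X_k\in I$ can therefore be passed to any one piece. A cut inside a row counts one gap twice, which changes $X_k$ by $O(h)$ outside a negligible event.

### 5.1 Paths in the bulk

**Lemma 5.** *Let all weights on $\mathbb Z^2$ have law $\mathcal W(p)$, and consider paths through $k$ rows from a fixed vertex. Each endpoint contributes at most $m$ to $\mathcal Z$, and the following hold.*

*(a) $\mathcal Z(\text{all paths})\lesssim1$, and paths with $|\bar X_k|>h^C\sqrt k$ contribute negligibly.*

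*(b) $\mathcal Z(d_l\ge-h\text{ for all }l)\lesssim k^{-1/2}$, and $\mathcal Z(d_l,s_l\ge-R\text{ for all }l)\lesssim(R^2/k)^{q/2}$ for $R\ge1$. The same holds for $(-d,-s)$, and for reversed trajectories.*

*(c) $\mathcal Z(X_k\in I)\lesssim k^{-3/2}$.*

*Proof.* By Lemma 2, for any family of paths from 0 to $(k-1,j)$,
$$\tilde E\max\omega(\Gamma)=m\,E_Q\max e^{-\theta[B(k,j+1)-w(\Gamma)]}\le m.$$
Up to a negligible error, we may keep only paths with $w(\Gamma)\ge B(k,j+1)-h$. These are good, and by Lemma 4(b) they have at most $Ch$ endpoints. Hence
$$\mathcal Z(\mathcal P)\lesssim Q(\mathcal P\text{ contains a good path}).$$
Lemma 4(c) and Section 4.4 now give (a) and (b). Rotation by $180^\circ$ gives the statements for reversed trajectories.

For (c) we may assume $k\ge h^C$. There are $O(h)$ possible values of $j$, and only $|k-j|\le k^{0.6}/2$ matters. Fix one. By (7), the condition $X_k\in I$ confines each of $B^1(k,j)$, $B^2(k,j+1)$ and $a_k$ to a deterministic interval of length $O(h)$. Put
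$$S_i=B(\lfloor bk/2\rfloor e_i)\quad(i=1,2),\qquad S_3=a_{\lfloor k/2\rfloor}.\tag{10}$$
By Lemma 4(a), outside a negligible event $B^i=S_i+\tilde B^i$ at these vertices. Here $\tilde B^i$ is the passage time from $\lfloor bk/2\rfloor e_i$, without the weight of that vertex. The sums $S_i$ are independent of each other and of $(\tilde B^1,\tilde B^2,a_k-S_3)$. Each lies in a given interval of length $O(h)$ with probability $O(h/\sqrt k)$. ∎

Still with bulk weights, consider paths in $\mathbb H$ between two prescribed vertices, of which $e\in\{0,1,2\}$ are within distance $h$ of the diagonal. Cut them into thirds. Use (a) or (b) on the outer pieces and (c) on the middle piece. This gives
$$\mathcal Z(X_k\in I)\lesssim k^{-(3+e)/2},\qquad \mathcal Z(\text{all such paths})\lesssim k^{-(1+e)/2}.\tag{11}$$
The second bound follows from the first, because $d_k$ is fixed and, by (a), only $kh^C$ cubes matter.

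### 5.2 Paths that meet the server

We now restore the law $\mathcal W(\beta)$ on the diagonal. The next lemma is the only place where $\beta>y$ is used.

**Lemma 6.** *Consider paths in $\mathbb H$ through $k$ rows between two prescribed vertices. Their unconstrained $\mathcal Z$ is at most $Ck^2$, for every $k$. Paths with $|\bar X_k|>h^C\sqrt k$ contribute negligibly. Moreover,*
$$\mathcal Z(X_k\in I)\lesssim k^{-3/2},\qquad \mathcal Z(\text{paths meeting the diagonal})\lesssim k^{-1}.$$

*Proof.* First let the ends be $(0,0)$ and $(k-1,k-1)$. We use an identity of Baik and Rains [25, Section 7]: the law of the geodesic weight across this triangle is unchanged if the $k$ weights of law $\mathcal W(\beta)$ are placed in column 0 instead of on the diagonal, all other weights having law $\mathcal W(p)$. In their formulation the diagonal parameter becomes an extra row parameter of a model with zero diagonal. Deleting that diagonal gives the form just stated, and the exponential case is a limit of the geometric one.

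In the new arrangement, a path that leaves column 0 in row $i$ gains a factor $\varrho^{\,i+1}$ in expectation, where
$$\varrho=m^{-1}Ee^{\theta\mathcal W(\beta)}<m^{-1}Ee^{\theta\mathcal W(y)}=1.$$
So $\mathcal Z\le C$, and the terms with $i>h$ are negligible. For $i\le h$, the rest of the path is covered by (11) with $e=2$. Only paths within $h$ of the geodesic weight matter, so estimates that concern $X_k$ alone transfer back to the original arrangement. Thus the triangle satisfies (11) with $e=2$, as well as the tail bound in Lemma 5(a).

For general ends, paths that avoid the diagonal are covered by Lemma 5. Cut the others just before their first and just after their last diagonal vertex. If the three pieces have $k_1,k_2,k_3$ rows, they contribute at most $C$, and also
$$\lesssim(k_1+1)^{-1}\,k_2^{-3/2}\,(k_3+1)^{-1}.$$
Summing over $k_1+k_2+k_3=k+O(1)$ gives the bounds $Ck^2$ and $k^{-1}$. Passing the cube to the longest piece gains a further factor $k^{-1}$. The tail bound holds piece by piece. ∎

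Let $F_k$ be the value of $\mathcal Z$ for paths in $\mathbb H$ through $k$ rows that start at a fixed diagonal vertex and have $s_l\ge0$ for all $l$. Let $\hat F_k$ be its value for those that end at a fixed diagonal vertex and have $s_k-s_l\le2h$ for all $l$.

**Lemma 7.** *$F_k\lesssim k^{-q/2}$ and $\hat F_k\lesssim k^{-q/2}$.*

*Proof.* Summing Lemma 6 over cubes and endpoints gives $F_k\lesssim1$. Put $F_0=1$, and cut a path after its last diagonal vertex. Suppose the first part has $i$ rows. Cutting that part in half and using Lemma 6 bounds it by $F_{\lfloor i/2\rfloor}\,i^{-1}$.

The remaining part uses only bulk weights and starts next to the diagonal. If $i>k/3$, Lemma 5(b) bounds it by $(k-i+1)^{-1/2}$. If $i\le k/3$, cut off $i$ more rows, which contribute $i^{-1/2}$. Up to a negligible term, $|\bar X_{2i}|\le h^C\sqrt i$. The last $k-2i$ rows then contribute $(i/k)^{q/2}$, by Lemma 5(b) with $R=h^C\sqrt i$. Therefore
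$$F_k\lesssim\sum_{i\le k/3}F_{\lfloor i/2\rfloor}\,i^{-3/2}\Big(\frac ik\Big)^{q/2}+\sum_{k/3<i\le k}F_{\lfloor i/2\rfloor}\,k^{-1}(k-i+1)^{-1/2}.$$
If $F_k\lesssim k^{\chi-q/2}$ for all $k$, with $\chi\ge0$, this improves $\chi$ to $\max(\chi-\frac12,0)$. Starting from $\chi=q/2$, finitely many steps give $\chi=0$.

For $\hat F_k$, read the paths backwards and use Lemma 5(b) for $(-d,-s)$. The same recursion results. ∎

### 5.3 Proof of the first bound in (3)

Let $\mathcal E_{n,j}$ be the event that $a_n\le t+1$ and that some admissible path from 0 to $(n-1,j)$ has value $W>t$. For $a_{n-1}\le t<a_n$, the length $L_t^\circ$ is the number of $j$ for which such a path exists. The gap $a_n-a_{n-1}$ is independent of $a_{n-1}$ and of the existence of that path. Hence
$$EL^\circ_t\le C\sum_{n\ge1}\sum_{0\le j<n}P(\mathcal E_{n,j}).$$
For such a path, $d_n=n-j\ge1$ and
$$H(X_n)=gt+(\log m+\theta\epsilon_2)d_n+\theta(W-t)+\psi(t-a_n).\tag{12}$$
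By (5) and Lemma 6,
$$e^{gt}P(\mathcal E_{n,j})\le Cn^2\,\tilde E\big[e^{-\psi(t-a_n)};\ a_n\le t+1\big].$$
The sum of these terms over $j$ and over $|n-\lambda t|>h\sqrt t$ is negligible. For the other $n$, (12) shows that the terms with $d_n>h$ are negligible too. Since $\mathcal E_{n,j}\subset\mathcal E_{n,n-1}$, it remains to treat $j=n-1$, at the cost of a factor $h$.

Again by (12), we may assume $W\le t+h$ and $a_n\ge t-h$. Then $X_n$ lies in a fixed cube, and $s_n-s_l\le2h$ for all $l$. Cut the path into thirds. Lemma 7 applies to the outer pieces and Lemma 6 to the middle one, so
$$e^{gt}P(\mathcal E_{n,n-1})\lesssim t^{-q/2}\cdot t^{-3/2}\cdot t^{-q/2}.$$
Summing over the $O(h\sqrt t)$ values of $n$ proves the claim. ∎

## 6 The lower bound

Until the last step of this section, all weights on $\mathbb Z^2$ have law $\mathcal W(p)$.

**Lemma 8.** *For paths from 0 through $k$ rows and any set $\mathcal A$ of trajectories,*
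$$\mathcal Z(\text{geodesics with trajectory in }\mathcal A)\ge Q(X^*\in\mathcal A).$$
*The same holds with reversed trajectories on the left.*

*Proof.* Suppose the spine leaves row $k-1$ at $(k-1,j)$. Its initial segment $\Gamma^*$ is a geodesic, and $B(k,j+1)=w(\Gamma^*)+J$, where $J=B(k,j+1)-B(k,j)$.

Use Lemma 2 with $V=(k,j+1)$. On this event, the density of $Q$ with respect to the measure of that lemma is $\omega(\Gamma^*)\,m^{-1}e^{\theta J}$. Bound the event $\{X^*\in\mathcal A\}$ by the event that some geodesic to $(k-1,j)$ has its trajectory in $\mathcal A$. The factor $m^{-1}e^{\theta J}$ is then independent of the rest and has mean 1. Sum over $j$. Rotation gives the reversed version. ∎

**Lemma 9.** *(a) Let $R\ge(\log k)^C$, and let $\mathcal A(k,R)$ be the condition that $d_l,s_l\ge-R/2$ for $l\le k$ and $\bar X_k\in[\sqrt k,2\sqrt k]^3$. Each of $\bar X^*$ and $-\bar X^*$ satisfies it with $Q$-probability at least $k^{-q/2-o(1)}$.*

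*(b) For every $K$ there are $r_0,c>0$ with the following property. Let $k$ be large and $|z-(0,0,k/\lambda)|\le K\sqrt k$. With $Q$-probability at least $ck^{-3/2}$, we have $|X^*_k-z|\le r_0$, and $(d_l^*,s_l^*)$ stays within $\sqrt k/2$ of the segment from 0 to $(z_1,z_2)$.*

*Proof.* We use Lemma 4 with $k$ in place of $t$. Part (a) follows from Lemma 4(c), from (9) and from the remark after (9).

For (b), put $v=(k,k-\lfloor z_1\rfloor)$ and $w_*=z_2+z_3-\epsilon_1k-\epsilon_2v_2$. Let $\zeta=\Lambda^{-1}(z-(0,0,k/\lambda))$. Then
$$w_*=k\mu_x+v_2\mu_y+\zeta_1+O(1)=k\mu_y+v_2\mu_x+\zeta_2+O(1).$$
Take $S_i$ and $\tilde B^i$ as in (10). Let $\mathcal F$ be generated by all auxiliary weights and gaps that do not occur in the $S_i$. For small $\eta$ and a large integer $K'$, consider the event in $\mathcal F$ on which:

- $\xi$ varies by at most $\eta\sqrt k$ on $[k/2,k]$;
- $|\tilde B^i(v)+E_QS_i-w_*+\zeta_i|\le2\eta\sqrt k$ for $i=1,2$;
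- $\tilde B^1-\tilde B^2$ drops by more than 2 from $v-K'e_2$ to $v$, and again from $v$ to $v+K'e_2$, while $\tilde B^1$ grows by at most $CK'$ over this range.

The first condition has probability bounded below. By Lemma 4(a), it implies the second outside a negligible event. By (6), the third has probability close to 1 when $K'$ is large. So the whole event has probability at least $c$.

On this event, require in addition that $|S_i+\tilde B^i(v)-w_*|\le1$ for $i=1,2$, and that $|a_k-z_3|\le1$. Given $\mathcal F$, this places $\xi(k/2)$ in a cube of side 2 within $C\eta\sqrt k$ of $\zeta$. Require also that on $[0,k/2]$ the walk $\xi$ stays within $C\eta\sqrt k$ of the segment from 0 to $\zeta$. By the local limit theorem and the invariance principle for random walk bridges, these requirements have conditional probability at least $ck^{-3/2}$.

Discard the negligible event of Lemma 4. Then $\Delta(v-K'e_2)>0>\Delta(v+K'e_2)$. By Lemma 3, the spine enters row $k$ at a vertex $v'$ within $K'$ of $v$, having collected the weight $B^1(v')=w_*+O(K')$. Thus $|X_k^*-z|\le r_0$. For small $\eta$, Lemma 4(c) gives the statement about the segment. ∎

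*Proof of the second bound in (3).* Fix $n$ with $|n-\lambda t|\le\sqrt t$. With $C$ as in Lemma 9(a), put
$$r=\lceil\sqrt{\log t}\,\rceil,\qquad k_1=\lceil(\log t)^{2C+2}\rceil,\qquad k_2=\lfloor n/3\rfloor,\qquad k_3=n-r-2k_1-2k_2.$$
We build a path from 0 through $n$ rows out of six consecutive pieces.

1. The first piece follows column 0 for $r$ rows. We require $2r\le w(0,0)\le2r+1$, and that its other weights and its gaps are at most 1. It ends with $d_r=r$ and $r\le s_r\le Cr$.
2. The next two pieces are geodesics through $k_1$ and $k_2$ rows. They satisfy $\mathcal A(k_1,r)$ and $\mathcal A(k_2,\sqrt{k_1})$.
3. The last two pieces are geodesics through $k_2$ and $k_1$ rows. The negatives of their centered reversed trajectories satisfy $\mathcal A(k_2,\sqrt{k_1})$ and $\mathcal A(k_1,r)$.
4. The remaining piece, in the middle, is a geodesic through $k_3$ rows that satisfies the condition of Lemma 9(b). Its target $z$ is $(2r,2r,t-r)$ minus the total increment of the other five pieces.

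Such a path has $d_l,s_l\ge r/2$ for $r\le l\le n$. It is therefore admissible, and it meets the diagonal only at the origin. Also $X_n=(2r,2r,t-r)+O(1)$. So its value exceeds $t$, we have $t-2r\le a_n\le t$, and $H(X_n)\le gt+Cr$.

Let $\mathcal N\le n^5$ be the number of choices of the five geodesic endpoints for which such a path exists. For fixed endpoints the pieces are independent, and their laws are translation invariant. Apply (5), and then Lemmas 8 and 9, beginning with the middle piece. We obtain
$$E\mathcal N\ge e^{-gt-Cr}\,k_1^{-q-o(1)}\,k_2^{-q-o(1)}\,k_3^{-3/2}=e^{-gt}\,t^{-q-3/2-o(1)}.$$

To pass from this mean to a probability, put $t'=t-(\epsilon_1+\epsilon_2)n$. Each path counted by $\mathcal N$ has weight between $t'$ and $B(n,n)$. By (5) and Lemma 2 with $V=(n,n)$, for any $A\ge0$,
$$P(\mathcal N>A)\le e^{-gt}\,E_Q\big[e^{-\theta(B(n,n)-t')};\ \mathcal N>A\big].$$
If $B(n,n)\le t'+h$, all counted paths are good. Lemma 4(b) then gives $\mathcal N\le(Ch)^5$ outside a negligible event. Hence $e^{gt}P(\mathcal N>(Ch)^5)$ is negligible, and
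$$P(\mathcal N\ge1)\ge e^{-gt}\,t^{-q-3/2-o(1)}.$$

Finally, restore the law $\mathcal W(\beta)$ on the diagonal. The admissibility and value of our path involve only one diagonal weight, $w(0,0)\le2r+1$, so this costs at most a factor $e^{-Cr}$. At a similar cost we require $a_{n+1}-a_n>2r$. Then $a_n\le t<a_{n+1}$, so the events for different $n$ are disjoint. Each implies $\tau>t$. Summing over $n$ completes the proof of (3), and hence of Theorem 1. ∎

## 7 Absence of a D-finite dynamical state

*Proof of Theorem 2.* We first show that $\phi/\pi$ is irrational.

In continuous time, $u=2\cos\phi=p/y$ lies in $(1,2)$ and solves
$$(u-1)^3=(\alpha/p)\,u^2.$$
Every real root exceeds 1, and $(u-1)^3/u^2$ is increasing there, so there is only one real root. If $\phi/\pi$ were rational, $u$ would be an algebraic integer with only real conjugates. It would then be an ordinary integer, which is impossible.

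In discrete time, $x$ has degree at most 4 over $\mathbb Q$, and $\cos2\phi\in\mathbb Q(x)$. There are only finitely many roots of unity of bounded degree. So $\phi/\pi$ can be rational only if $\phi$ lies in a fixed finite set. For fixed $p$, $\cos^2\phi$ is a nonconstant rational function of $x$, so this excludes only finitely many $\alpha$.

Since $e^{i\phi}=(-1)^{\phi/\pi}$ is algebraic, the Gelfond–Schneider theorem shows that an irrational $\phi/\pi$ is transcendental. Hence $\nu$ is transcendental.

Next define
$$U(t)=P_t(\emptyset)\quad\text{(continuous time)},\qquad U(t)=e^{-t}\sum_{n\ge0}P_n(\emptyset)\frac{t^n}{n!}\quad\text{(discrete time)}.$$
In discrete time, $U$ is entire, and it is D-finite exactly when the sequence $P_n(\emptyset)$ is. In continuous time, let $\mathcal L$ be the generator. The function $\mathcal L^k1_\emptyset$ is supported on finitely many states, each with at most $k$ customers. Its absolute value is at most $\prod_{i\le k}2(\alpha+\beta+ip)\le C^kk!$. So in both cases $U$ is analytic on $[0,\infty)$, with rational Taylor coefficients at 0.

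By Theorem 1, together with concentration of the Poisson distribution in the discrete case,
$$U(t)-P_{\rm st}(\emptyset)=t^{-\nu+o(1)}e^{-g't},\tag{13}$$
where $g'=g$ in continuous time and $g'=1-e^{-g}$ in discrete time.

Suppose that $U$ is D-finite. The coefficients of its differential equation solve a linear system with rational entries, so they can be chosen rational. After further differentiation, the equation is satisfied by $U-P_{\rm st}(\emptyset)$ as well.

By the Hukuhara–Turrittin theorem [26, Section 19], this equation has a basis of solutions that behave on the positive axis as
$$e^{R(t)}\,t^{\gamma}(\log t)^k\,(1+o(1)),$$
with distinct triples $(R,\gamma,k)$. Here $R$ is a polynomial without constant term in a fractional power of $t$. The exponents $\gamma$ are algebraic, because the equation is defined over $\mathbb Q$.

In a nonzero linear combination, the terms of largest modulus have distinct phases. They cannot cancel asymptotically, since these phases are orthogonal under averaging with respect to $dt/t$. Thus (13) forces $\nu=-\operatorname{Re}\gamma$ for one of the exponents. This is algebraic, a contradiction. ∎

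## 8 Conclusion

In the part $\beta>y$ of the MC-C phase, we have determined the power-law correction to the relaxation of the EQP for all three updates. It is the exponent for a planar random walk to return to the tip of a wedge, and the angle of the wedge depends on $\alpha$ and $p$. Parameter-dependent exponents, seen in simulations on the critical line of the backward EQP [6, 7], thus occur on an open set of parameters for every update.

For the rational parameters of Theorem 2, the dynamical state cannot be D-finite. This excludes an extension of the solution of [8] with algebraic generating functions. It does not exclude formulas of a wider kind, such as Fredholm determinants.

Two questions are not settled here. We have not replaced the factor $t^{o(1)}$ by a constant, and we have not treated $\beta\le y$. For $\beta<y$ we expect the jam to be bound to the server and the exponent $3/2$ to return. On the line $\beta=y$ one side of the wedge should become reflecting, which suggests $\nu=1+\pi/(2\phi)$.
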